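# Component Hedge Is Asymptotically Minimax on Wide Classes in Standard Form

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online prediction with structured concepts whose loss is a sum of $d$ component losses in $[0,1]$. A class is in *standard form* if its convex hull is described by equations and non-negativity alone. Examples are the perfect matchings of a bipartite graph, the paths of an acyclic graph and the solutions of many dynamic programs. Let $H$ be the largest entropy of a point in the hull, $U$ the size of the largest concept, and $L$ a bound on the loss of the best concept. We prove that Component Hedge, tuned for $L$ and started at the maximum entropy point, is within a factor $1+o(1)$ of the minimax regret on all classes in standard form with $H/U \gg (\ln\ln d)^2$. This holds uniformly in $L\ge 0$ and requires no symmetry. Without the condition on $H/U$, the algorithm is within a factor $O(\sqrt{\log^* d})$ of minimax on every class in standard form, provided that $L\ge H$.

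## 1 Introduction

We consider online learning of concepts that are built from components, as a matching or a path is built from edges. In every trial the algorithm draws a concept, each of the $d$ components receives a loss in $[0,1]$, and the algorithm pays for the components it used. Its regret is its expected total loss minus the total loss $\ell^\star$ of the best concept.

For ordinary experts this problem is well understood. With $n$ experts and learning rate $\eta$, Hedge has loss at most $(\ln n+\eta\ell^\star)/(1-e^{-\eta})$ [LW94, FS97]. Vovk [Vov98] proved that these constants cannot be improved as $n$ grows. The exact minimax strategy for binary losses with a budget on $\ell^\star$ was found in [AWY08].

For structured concepts, Koolen, Warmuth and Kivinen [KWK10] formulated the Component Hedge algorithm (CH). Its bound has the same form as that of Hedge, with a relative entropy in place of $\ln n$. Running Hedge with one expert per concept can be much worse [ABL14].

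The lower bounds of [KWK10] use a reduction from [HW09]: if the components can be partitioned into concepts of equal size, then these concepts act as experts. This works for very regular classes. An arbitrary graph has no such partition. Its edges may have widely different usages, and the learner can combine pieces of several concepts into a safer one. Whether CH is optimal up to constants for paths in every graph was asked in [KWK10] and again in [RWV17], which extends CH to dynamic programs.

Some results apply to general decision sets, but they measure regret by the number of trials. Suitable regularizers exist in great generality [SST11]. For centrally symmetric sets, one that is optimal up to a constant can be computed in exponential time [GSJ24]. When the loss of each *concept* is confined to $[-1,1]$, Hedge is within $O(\sqrt{\ln d})$ of optimal on every class [FMJ⁺25]. These results give neither leading constants nor the dependence on $\ell^\star$.

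**Our contribution** We extend Vovk's theorem to structured classes. Call a class *in standard form* if its convex hull is $\{w\ge 0: Aw=v\}$. Let $H$ be the maximum of $\sum_i w_i\ln(1/w_i)$ over the hull, and let $U$ be the size of the largest concept. We call the class *wide* if $H/U\gg(\ln\ln d)^2$. For comparison, $H/U$ is of order $\ln d$ for permutations, grid paths and binary search trees. We show that every wide class in standard form has minimax regret
$$(1-o(1))\Big(\inf_{\eta>0}\frac{H+\eta L}{1-e^{-\eta}}-L\Big)$$
under the budget $\ell^\star\le L$. The expression in large parentheses is the bound of CH. The result covers all budgets, from $L=0$, where the bound is $H$, to large $L$, where it is close to $\sqrt{2LH}$. For classes in standard form that are not wide, we determine the minimax regret up to a factor $O(\sqrt{\log^* d})$ when $L\ge H$.

The proof rests on a property of standard form: from a sum of $N$ concepts one may subtract *any* concept in its support, and what remains is a sum of $N-1$ concepts. This lets us sort such a sum into pieces within which recombination does not help the learner. We then run a tournament of expert games on these pieces.

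**Paper outline** Section 2 defines the game, recalls the bound of CH and states our results. Section 3 applies them to matchings, paths and dynamic programs. The lower bounds are proved in Section 4. Section 5 shows what fails without our assumptions, and Section 6 lists open problems.

## 2 Component Hedge and the minimax regret

**Prediction task** Fix a class $\mathcal C\subseteq\{0,1\}^d$ with $d\ge2$, in which every component is used by some concept. We identify concepts with subsets of $[d]$ and write $D=|\mathcal C|$ and $U=\max_C|C|$. An algorithm maps the past loss vectors to a distribution on $\mathcal C$. When $\ell\in[0,1]^d$ is revealed, its loss is the expectation of $C\cdot\ell$.

The *minimax regret* $R(L)$ is the infimum over algorithms of the supremum of the regret over all finite sequences with $\ell^\star\le L$. The algorithm may depend on $\mathcal C$ and $L$, and need not be efficient.

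**Standard form** The class is in standard form if there are a matrix $A$ and a vector $v$ with
$$\operatorname{conv}(\mathcal C)=\{w\in\mathbb R^d: w\ge0,\ Aw=v\}.$$
Up to affine equivalence, these are the polytopes known as compressed or 2-level [Sul06]. They have also been singled out in convex optimization [GM16].

### 2.1 The maximum entropy prior

CH keeps a usage vector in $\operatorname{conv}(\mathcal C)$ and plays a random concept with that mean. After each trial it multiplies usage $i$ by $e^{-\eta\ell_i}$ and projects onto the hull in the relative entropy $\triangle(x\|w)=\sum_i(x_i\ln(x_i/w_i)+w_i-x_i)$. By [KWK10, Section 2.2], its total loss from the prior $w^0$ is at most
$$\frac{\triangle(C\|w^0)+\eta\,C\cdot\ell^{\rm tot}}{1-e^{-\eta}}\qquad\text{for every }C\in\mathcal C,$$
where $\ell^{\rm tot}$ is the sum of the loss vectors. We let $w^0$ attain
$$H:=\max_{w\in\operatorname{conv}(\mathcal C)}\sum_i w_i\ln\frac1{w_i}.$$
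Every $w^0_i$ is positive, since the objective has infinite slope at zero. Put $\lambda_i=\ln(1/w^0_i)$. Optimality gives $\sum_i(C_i-w_i^0)(\lambda_i-1)\le0$, that is,
$$\triangle(C\|w^0)=\sum_{i\in C}(\lambda_i-1+w_i^0)+\sum_{i\notin C}w_i^0\le H.\tag{1}$$
All terms in both sums are non-negative. In standard form (1) is an equality, because we can also move from $w^0$ directly away from $C$. For every class we obtain
$$R(L)\le\rho(H,L),\qquad\text{where}\quad\rho(F,L):=\inf_{\eta>0}\frac{F+\eta L}{1-e^{-\eta}}-L.$$

The function $\rho$ is non-decreasing in $F$. For $\alpha\in[0,1]$ it satisfies
$$\rho(\alpha F,L)\ge\alpha\rho(F,L),\qquad \max\{F,\sqrt{2LF}\}\le\rho(F,L)\le\sqrt{2LF}+F.\tag{2}$$
The last inequality is the tuning of [FS97]. The others follow from $1-e^{-\eta}\le\min\{1,\eta\}$ and $\eta/(1-e^{-\eta})\ge1+\eta/2$.

We also need $\rho$ in parametric form. For $\beta\in[0,1)$ let $\kappa=\kappa(\beta)=1-\beta+\beta\ln\beta$. Then $(1-\beta)^2/2\le\kappa\le(1-\beta)^2$, and $\beta/\kappa$ takes every value in $[0,\infty)$. For $F>0$,
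$$L=\frac{\beta F}{\kappa}\quad\text{implies}\quad\rho(F,L)=\frac{(1-\beta)F}{\kappa}.\tag{3}$$
Indeed, $F+\eta L=(\kappa+\eta\beta)F/\kappa$, and $\kappa+\eta\beta-(1-e^{-\eta})=\triangle(\beta\|e^{-\eta})$. This is non-negative and tends to zero as $e^{-\eta}\to\beta$.

### 2.2 Regret bounds

Our main result says that the bound $\rho(H,L)$ is asymptotically exact on wide classes in standard form.

**Theorem 1** *Let $\mathcal C$ be in standard form, $d\ge16$ and $0<\gamma<1$. If $H/U\ge12000\,\gamma^{-3}(\ln\ln d)^2$, then for every $L\ge0$*
$$(1-\gamma)\,\rho(H,L)\le R(L)\le\rho(H,L).$$

We have not optimized the numerical constant, and the theorem should be read as an asymptotic statement. Our second result has no width condition. Let $\log^* d$ be the number of times that $\ln$ must be applied to $d$ to reach a value of at most 1.

**Theorem 2** *There is a constant $c>0$ such that every class in standard form satisfies*
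$$R(L)\ge c\sqrt{LH/\log^*d}\qquad\text{for all }L\ge H.$$
*If moreover $H\ge U/c$, then $R(L)\ge c\,\rho(H/\log^*d,\,L)$ for all $L\ge0$.*

Theorem 1 also gives optimality at each fixed learning rate, in the style of [Vov98].

**Corollary 3** *Under the assumptions of Theorem 1, suppose that for some $\eta>0$ an algorithm has total loss at most $(a+\eta\ell^\star)/(1-e^{-\eta})$ on all sequences. Then $a\ge(1-2\gamma)H$.*

**Proof:** Let $\beta=e^{-\eta}$ and $L=\beta H/\kappa$. This $\eta$ attains the infimum in $\rho(H,L)$, so the algorithm shows that $R(L)\le\rho(H,L)-(H-a)/(1-\beta)$. By Theorem 1 and (3), $H-a\le\gamma H(1-\beta)^2/\kappa\le2\gamma H$. ■

## 3 Applications

We discuss three families in standard form, always deleting unused components first. In each family $H$ is the value of a concave program of polynomial size in the graph or recurrence. Table 1 lists some examples.

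**Table 1:** Entropies of some classes in standard form

| Case | $U$ | $\ln D$ | $H$ |
|---|---|---|---|
| Experts | $1$ | $\ln n$ | $\ln n$ |
| Perfect matchings of a bipartite graph | $n$ | depends on the graph | in $[\ln D,\ \ln D+n]$ |
| Paths in the $n\times n$ grid | $2n$ | $\Theta(n)$ | $2n\ln n+O(n)$ |
| Binary search trees | $n$ | $\Theta(n)$ | $n\ln n+O(n)$ |

### 3.1 Matchings

Take any bipartite graph with $n$ nodes on each side and $D\ge1$ perfect matchings. These are permutations with an arbitrary set of forbidden assignments. Their hull consists of the doubly stochastic matrices supported on the graph, so the class is in standard form.

We estimate $H$ by the scaling argument of [LSW00]. Equality in (1) gives $\lambda\cdot C=H$ for every matching, so the matrix $w^0$ has permanent $De^{-H}$. The permanent of a doubly stochastic matrix is at most 1, and it is at least $n!/n^n\ge e^{-n}$ [Ego81, Fal81]. Hence $\ln D\le H\le\ln D+n$.

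**Regret bound** For any sequence of graphs with $\ln D\gg n(\ln\ln n)^2$, Theorem 1 gives
$$R(L)=(1+o(1))\,\rho(\ln D,L)$$
uniformly in $L$. Although a matching can lose $n$ in one trial, the game has asymptotically the value of a game with $D$ experts of loss range one. Regular graphs split into disjoint perfect matchings, so for them the earlier reduction to experts also applies.

### 3.2 Paths

The hull of the source-sink paths of an acyclic graph is its unit flow polytope, which is in standard form. Thus $H$ is the largest entropy of a unit flow, and $U$ is the length of the longest path. The paths may have different lengths.

**Regret bound** CH has the optimal leading constant on all wide acyclic graphs, for all budgets. On any acyclic graph it is within $O(\sqrt{\log^*d})$ of optimal once $L\ge H$.

For paths, $H$ can be much larger than $\ln D$. Consider the monotone lattice paths from $(0,0)$ to $(n,n)$, for which $D\le4^n$. A path takes one edge from each of $2n$ layers of at most $2n$ edges, so $H\le2n\ln(2n)$. For a lower bound, step right from $(x,y)$ with probability $(x+1)/(x+y+2)$. This Pólya urn is uniform on the $k+1$ nodes with $x+y=k$. Running it for $n$ steps and mirroring the flow gives $H\ge2\ln n!$. Therefore $R(L)=(1+o(1))\rho(2n\ln n,L)$.

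### 3.3 Dynamic programs

A dynamic program has an acyclic collection of subproblems. Each subproblem offers some choices, and each choice calls further subproblems. The choices are our components, as in [RWV17]. Assume that no solution calls a subproblem twice. Then the hull of the solutions is in standard form [MRC90]: the choices at the root have total usage one, and the choices at any other subproblem have the same total usage as the choices that call it.

**Regret bound** Our results apply to these classes when every choice can receive its own loss in $[0,1]$. As an example, take binary search trees on $n$ keys, where a choice is an interval of keys together with its root. Picking the left or right endpoint as root according to the urn above gives $H\ge\ln n!$.

For an upper bound, let $s$ be the size of the smaller subtree created by a choice, and give that choice weight $p=1/(n(s+1)^2)$. At most $2n^2$ choices share a value of $s$, so the weights sum to at most $4n$. By induction, $\sum\ln(s+1)\le n-\ln(n+1)$ over the nodes of any tree. Now $w\ln(1/w)\le w\ln(1/p)+p$ yields $H\le n\ln n+6n$. Hence $R(L)=(1+o(1))\rho(n\ln n,L)$.

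## 4 Lower bounds

Both theorems rest on the following bound, in which $d$ does not appear.

**Theorem 4** *Let $\mathcal C$ be in standard form, $w\in\operatorname{conv}(\mathcal C)$, $0<\varepsilon\le1/10$ and $b\ge\varepsilon^{-2}$. Let $S$ be a set of components with $w_i\ge e^{-b}$, and let $u=\max_C|C\cap S|$. If*
$$F:=(1-7\varepsilon)\sum_{i\in S}w_i\ln\frac1{w_i}-2u\Big(\frac{\ln b}{\varepsilon}\Big)^2>0,$$
*then $R(L)\ge(1-3\varepsilon)\rho(F,L)$ for every $L\ge0$.*

The adversary starts with a large sample of concepts with mean $w$. In each stage it forms teams of surviving concepts and plays an expert game among them, using the components that occur only once. The winning team survives. Component $i$ takes part from the time that about $1/w_i$ concepts remain, and so contributes about $w_i\ln(1/w_i)$. The learner, however, may play any concept, including one that avoids the components in play. Sorting deals with this.

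It is convenient to allow losses in $[0,1+\delta]$. By scaling, that game has minimax regret $(1+\delta)R(L/(1+\delta))\le(1+\delta)R(L)$. So a lower bound that holds for every $\delta>0$ also holds for $R(L)$. We fix $\delta>0$ for the rest of the section and assume standard form throughout.

### 4.1 Padding and sorting

**Lemma 5 (Padding)** *Let $Z\subseteq[d]$ contain a concept, let $\theta\ge0$, and let $t\ge\max_{C\subseteq Z}\theta\cdot C>0$. There is a vector $\pi\ge0$ with $(\theta+\pi)\cdot C=t$ for every concept $C\subseteq Z$.*

**Proof:** Call the maximum $m$. It is also the maximum of $\theta\cdot x$ subject to $x\ge0$, $Ax=v$ and $x=0$ outside $Z$. By linear programming duality there is a $y$ with $y\cdot v=m$ and $\mu:=A^\top y\ge\theta$ on $Z$. Every concept has $\mu\cdot C=m$. Take $\pi=(t/m)\mu-\theta$ on $Z$ and $\pi=0$ elsewhere. ■

A *population of size $N$* is an integer vector $X\ge0$ with $AX=Nv$. Any sum of $N$ concepts is one. A *member* of $X$ is any concept $C\le X$, or equivalently any concept inside the support of $X$.

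If $N\ge1$, then $X/N\in\operatorname{conv}(\mathcal C)$, so $X$ has a member. Subtracting any member leaves a population of size $N-1$. The only population of size zero is $0$, because the hull is bounded. Hence subtracting members one at a time, by any rule, writes $X$ as a sum of $N$ concepts. This is the familiar greedy decomposition of a regular bipartite graph into matchings. We exploit the freedom to choose the rule.

For a fixed vector $\theta$, let $t^+(X)$ and $t^-(X)$ be the largest and smallest value of $\theta\cdot C$ over all members of $X$. Let $\bar t(X)=\theta\cdot X/N$, which lies between them.

**Lemma 6 (Sorting)** *Suppose that $0\le\theta\cdot C\le u$ for all concepts. Every population $X$ of size $G^2n$ is a sum of $G^2$ populations $Y$ of size $n$ over which the average of $t^+(Y)-t^-(Y)$ is at most $2u/G$.*

**Proof:** Repeatedly subtract a member with the largest value of $\theta\cdot C$. Cut the resulting list into $G$ consecutive blocks of equal length, with sums $B_1,\dots,B_G$. Every member of $B_{a+1}$ was available whenever a concept of block $a$ was chosen. Thus $t^+(B_{a+1})\le\bar t(B_a)$. Since $t^+(B_1)\le u$, the average of $t^+(B_a)$ is at most $\bar t(X)+u/G$.

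Now split each $B_a$ into $G$ pieces in the same way, subtracting members with the smallest value first. By the same argument, the average of $t^-$ over its pieces is at least $\bar t(B_a)-u/G$. Each of its pieces $Y$ has $t^+(Y)\le t^+(B_a)$. Averaging over $a$ completes the proof. ■

### 4.2 One stage

The next lemma embeds an expert game, as in [HW09, KWK10], but it tolerates small differences between concepts. As in [AWY08], the losses go to randomly chosen experts.

**Lemma 7** *Let $0<\varepsilon\le1/10$, $\beta\in[0,1)$, $h\ge\varepsilon^{-2}$ and $M\ge e^{(1+4\varepsilon)h}$. Let $X^1,\dots,X^M$ be populations of positive size, and let $\theta\in\{0,1\}^d$. Assume that no component with $\theta_i=1$ occurs in two of the populations. Assume also that, for some $t>0$, every member $C$ of $X^1+\dots+X^M$ has $(1-\varepsilon)t\le\theta\cdot C\le t$. Then for every algorithm there are a sequence of losses in $[0,1+\delta]^d$ and an index $k$ such that*

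- *every member of $X^k$ has total loss at most $\beta th/\kappa$, and*
- *the algorithm has total loss at least $\big(\beta+(1-3\varepsilon)(1-\beta)\big)th/\kappa$.*

**Proof:** Let $Z$ be the support of $X^1+\dots+X^M$, and take $\pi$ from Lemma 5. Let $O_k$ be the set of components of $X^k$ with $\theta_i=1$. These sets are disjoint. Put $T=h/\kappa$ and $q=T/n$, with $n$ so large that $q\le1$, $qt\le1$ and $q\pi_i\le\delta$ for all $i$.

We play $n$ trials. In each trial every index $k$ is *hit* independently with probability $q$. Components outside $Z$ get loss 1. A component $i\in Z$ gets loss $q\beta\pi_i$, plus 1 if it lies in a set $O_k$ whose index is hit.

*The algorithm.* A concept $C\subseteq Z$ has mean loss per trial
$$q\big(\theta\cdot C+\beta(t-\theta\cdot C)\big)\ge qt\big(\beta+(1-\varepsilon)(1-\beta)\big).$$
Any other concept loses at least 1, and we charge the algorithm only $qt$ for it. Given the past, the charge in a trial has mean at least the displayed bound. It is an affine function of the hit indicators, with non-negative coefficients that sum to at most $t$. So its conditional variance is at most $qt^2$.

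Apply Chebyshev's inequality to the sum of the centered charges. With probability at least $3/4$, the total loss is at least
$$Tt\big(\beta+(1-\varepsilon)(1-\beta)\big)-2t\sqrt T.$$
Since $(1-\beta)^2T\ge h\ge\varepsilon^{-2}$, we have $\sqrt T\le\varepsilon(1-\beta)T$. This gives the second claim.

*The winner.* If $k$ is hit at most $\beta T$ times, then each member $C$ of $X^k$ loses at most $\beta T(\theta+\pi)\cdot C=\beta Tt$. It remains to show that, for large $n$, such a $k$ exists with probability above $1/4$.

As $n\to\infty$, the hit counts tend to independent Poisson variables of mean $T$. We claim that each is at most $m:=\beta T$ with probability
$$p\ge\tfrac16e^{-h-3\sqrt h}.$$
For $\beta=0$ we have $p=e^{-h}$. Otherwise let $V$ be Poisson with mean $m$. Teicher's inequality [Tei55] states that $\mathbb P(V\le m)>1/e$. Cantelli's inequality gives $\mathbb P(V<m-2\sqrt m)\le1/5$. So $V\in[m-2\sqrt m,m]$ with probability at least $1/6$.

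The ratio of the Poisson probabilities with means $T$ and $m$ at a point $z$ is $e^{-h}\beta^{m-z}$. With $\eta=\ln(1/\beta)$ we have $h=m(e^\eta-1-\eta)\ge m\eta^2/2$. On the interval the ratio is therefore at least $e^{-h-2\sqrt{2h}}$, which proves the claim.

Finally, $M\ge e^{h+4\sqrt h}$ and $\sqrt h\ge10$, so $Mp\ge1$. The limiting probability that no index qualifies is at most $1/e$. ■

### 4.3 The tournament

We now prove Theorem 4. Stages are numbered $K,K-1,\dots,1$ in order of play. Define
$$h_j=\varepsilon^{-2}(1+\varepsilon)^{j-1},\qquad r_j=h_1+\dots+h_j,\qquad M_j=\lceil e^{(1+4\varepsilon)h_j}\rceil,\qquad G=\lceil b^2\rceil,$$
with $r_0=0$. Let $K\ge1$ be the largest index with $r_K\le b$. Using $b\ge\varepsilon^{-2}\ge100$, we have
$$r_{j+1}=(1+\varepsilon)r_j+\varepsilon^{-2},\qquad \ln M_j\le(1+5\varepsilon)h_j,\qquad K\le\frac{2\ln b}{\varepsilon},\qquad K+\frac2\varepsilon\le b.\tag{4}$$
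The last two inequalities follow from $h_K\le b$ and $K\varepsilon^{-2}\le b$.

Stage $j$ begins with a population of size $N_j$, where $N_0=1$ and $N_j=G^3M_jN_{j-1}$. We measure such a population by the potential
$$\Phi_j(X)=\sum_{k=1}^jh_k\sum_{i\in S}\frac{X_i}{N_j}\Big(1-\frac{X_i-1}{M_{k+1}\cdots M_j}\Big)_+,$$
where an empty product is 1. The $k$th inner sum estimates the usage that will lie on components occurring once at stage $k$. Note that $0\le\Phi_j\le bu$ and $\Phi_0=0$.

**Lemma 8** *Some population $X$ of size $N_K$ has $\Phi_K(X)\ge F+u$.*

**Proof:** Let $X$ be the sum of $N_K$ independent concepts with mean $w$. Given that one of them contains $i$, the number of others that do has mean at most $N_Kw_i$. The function $(1-x)_+$ is convex and non-increasing, so Jensen's inequality gives
$$\mathbb E\,\Phi_K(X)\ge\sum_{i\in S}w_i\sum_{k=1}^Kh_k\big(1-w_iG^{3K}M_1\cdots M_k\big)_+.$$
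Fix $i\in S$. Put $B=3K\ln G+\ln(1/\varepsilon)$ and $z=(\ln(1/w_i)-B)/(1+5\varepsilon)$, so that $z\le b$. By (4), the bracket is at least $1-\varepsilon$ whenever $r_k\le z$. If $z\ge0$, the largest $k\ge0$ with $r_k\le z$ satisfies $k\le K$ and $r_k\ge(z-\varepsilon^{-2})/(1+\varepsilon)$. The inner sum is then at least
$$(1-\varepsilon)r_k\ge(1-7\varepsilon)\ln(1/w_i)-B-\varepsilon^{-2}.$$
If $z<0$, the right side is negative and is again a lower bound.

To finish, use $\sum_{i\in S}w_i\le u$ and
$$B+\varepsilon^{-2}+1\le\frac{18(\ln b)^2}{\varepsilon}+\frac3{\varepsilon^2}\le2\Big(\frac{\ln b}{\varepsilon}\Big)^2.\qquad■$$

**Lemma 9** *Let $X$ be a population of size $N_j$ with $1\le j\le K$, and let $\theta$ indicate the components $i\in S$ with $X_i=1$. There are a number $t\ge0$ and populations $X^1,\dots,X^{M_j}$ of size $N_{j-1}$, with sum at most $X$, that have the following properties. If $t>0$, every member $C$ of their sum has $(1-\varepsilon)t\le\theta\cdot C\le t$. Moreover, for every $k$,*
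$$h_jt+\Phi_{j-1}(X^k)\ge\Phi_j(X)-\frac{2uh_j}{\varepsilon G}-\frac{bu}G.\tag{5}$$

**Proof:** Apply Lemma 6 to $X$ and $\theta$, and let $Y$ be a uniformly random piece. Its size is $n=GM_jN_{j-1}$. Set $t=t^+(Y)$ if $t^-(Y)\ge(1-\varepsilon)t^+(Y)$, and $t=0$ otherwise. In both cases $t\ge\bar t(Y)-(t^+(Y)-t^-(Y))/\varepsilon$. Hence
$$\mathbb E\,t\ge\bar t(X)-\frac{2u}{\varepsilon G}.$$

Write $Y$ as a list of $n$ concepts. Split the list uniformly at random into $GM_j$ teams of size $N_{j-1}$, and let $X'$ be the sum of a random team. A random concept of that team contains $i$ with probability $X_i/N_j$. Given $Y$ and this event, the number of its teammates containing $i$ has mean
$$(Y_i-1)\frac{N_{j-1}-1}{n-1}\le\frac{X_i-1}{M_j}.$$
So every convex non-increasing $f$ satisfies
$$\mathbb E\Big[\frac{X'_i}{N_{j-1}}f(X_i'-1)\Big]\ge\frac{X_i}{N_j}f\Big(\frac{X_i-1}{M_j}\Big).$$
Thus $\mathbb E\,\Phi_{j-1}(X')$ is at least the sum of the terms $k<j$ of $\Phi_j(X)$. The term $k=j$ equals $h_j\bar t(X)$. Together,
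$$\mathbb E\big[h_jt+\Phi_{j-1}(X')\big]\ge\Phi_j(X)-\frac{2uh_j}{\varepsilon G}.$$

Fix a piece and a split for which this inequality holds on average over the teams. Keep the $M_j$ teams of highest potential. They form a fraction $1/G$ of all teams, and potentials lie in $[0,bu]$. So each of them has potential at least the average minus $bu/G$. This proves (5). Every member of their sum is a member of $Y$, which gives the other property. ■

**Proof of Theorem 4:** Fix an algorithm, and choose $\beta$ with $L=\beta F/\kappa$. Start from the population of Lemma 8. In stage $j$, Lemma 9 supplies a number $t_j$ and $M_j$ teams, one of which becomes the next population. Whichever teams are chosen, summing (5) and using (4) gives
$$\sum_{j=1}^Kh_jt_j\ge F+u-\frac{bu}G\Big(\frac2\varepsilon+K\Big)\ge F.$$
At the start of stage $j$, choose $\alpha_j\in[0,1]$ as large as possible subject to $\sum_{k\ge j}\alpha_kh_kt_k\le F$. Then $\sum_j\alpha_jh_jt_j=F$ at the end.

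If $\alpha_jt_j=0$, play no trials in stage $j$ and choose any team. Otherwise the teams satisfy the assumptions of Lemma 7, because the components indicated by $\theta$ occur only once in the population. Apply that lemma to the algorithm that continues from the current history and multiplies each new loss vector by $\alpha_j$ before processing it. Play the resulting sequence, scaled by $\alpha_j$, and choose the winning team.

The last population has size one, so it is a concept. It is a member of every chosen team. Its total loss is therefore at most $\beta F/\kappa=L$. The algorithm loses at least $L+(1-3\varepsilon)(1-\beta)F/\kappa$. By (3), its regret is at least $(1-3\varepsilon)\rho(F,L)$. ■

### 4.4 Wide classes

**Proof of Theorem 1:** Apply Theorem 4 with $w=w^0$, $\varepsilon=\gamma/11$, $b=2\ln d$ and $S=\{i:\lambda_i\le b\}$. With $s=\sum_iw_i^0\le U$, concavity gives $H\le s\ln(d/s)\le U\ln d$. So the assumption on $H/U$ implies $b\ge\varepsilon^{-2}$.

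Components outside $S$ have usage below $d^{-2}$. Together they contribute at most $2\ln d/d\le U$ to $H$. Also $u\le U$ and $\ln b\le2\ln\ln d$. Hence
$$F\ge(1-7\varepsilon)H-9U\Big(\frac{\ln\ln d}\varepsilon\Big)^2\ge(1-8\varepsilon)H,$$
where we used $9\cdot11^3\le12000$. By (2),
$$R(L)\ge(1-3\varepsilon)(1-8\varepsilon)\rho(H,L)\ge(1-\gamma)\rho(H,L).\qquad■$$

### 4.5 All classes in standard form

**Proof of Theorem 2:** We may assume $H>0$. Let $a_1=10^9$ and $a_{g+1}=\exp(a_g^{1/4})$. Call component $i$ *common* if $\lambda_i\le a_1$. Divide the others into levels $S_g=\{i:a_g<\lambda_i\le a_{g+1}\}$.

By (1), $\lambda_i\le H+1\le d$. Since $a_{g+1}^{1/8}\ge\exp(a_g^{1/8})$, only levels $g\le\log^*d$ can be non-empty. Also by (1), a concept has at most $2H/a_g$ components in $S_g$.

*Case 1: the common components contribute at most $H/2$ to $H$.* Use Theorem 4 with $w=w^0$, $\varepsilon=1/10$, $S=S_g$ and $b=a_{g+1}$. The corresponding values of $F$ satisfy
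$$F_g\ge0.3\sum_{i\in S_g}w_i^0\lambda_i-\frac{400H}{\sqrt{a_g}}.$$
Their sum over $g\le\log^*d$ is at least $0.15H-0.05H$. So one of them is at least $H/(10\log^*d)$. By (2),
$$R(L)\ge0.07\,\rho(H/\log^*d,\,L)\qquad\text{for all }L\ge0.$$
This gives both claims. Case 1 always applies when $H\ge2a_1U$, so only the first claim remains to be proved.

*Case 2: the common components contribute more than $H/2$.* Since $\lambda\le(1+\lambda)(1-e^{-\lambda})$, we have
$$H/2\le(1+a_1)\sum_iw_i^0(1-w_i^0).$$
The sum is the expected size of $C\setminus C'$ for independent concepts with mean $w^0$. Fix $C$ and $C'$ with $m:=|C\setminus C'|\ge H/(2+2a_1)$. Their midpoint has entropy at least $(m\ln2)/2$, so $m\le3H$.

Let $\theta$ indicate $C\setminus C'$, and take $\pi$ from Lemma 5 with $Z=[d]$ and $t=m$. For $L\ge H$ put $T=L/m\ge1/3$ and $q=T/n$ with $n$ large. In each of $n$ independent trials, play $q\pi+\theta$ with probability $q$ and $q\pi$ otherwise.

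All concepts have mean loss $qm$ per trial, so every algorithm has expected total loss $L$. The concept $C'$ loses exactly $L$, so the budget is respected. The concept $C$ loses $mV$, where $V$ counts the trials that include $\theta$. The expected regret is thus at least $m\,\mathbb E(T-V)_+$.

As $n\to\infty$, $V$ becomes Poisson with mean $T$. Its second and fourth central moments are then $T$ and $T+3T^2\le6T^2$. Hölder's inequality gives
$$\mathbb E(T-V)_+=\tfrac12\mathbb E|V-T|\ge\frac{T^{3/2}}{2\sqrt{6T^2}}=\sqrt{T/24}.$$
Hence $R(L)\ge\sqrt{Lm/24}$, which is at least a constant times $\sqrt{LH}$. ■

## 5 The role of the assumptions

The upper bound $\rho(H,L)$ holds for every class and budget. Two examples show that a matching lower bound does not.

### 5.1 The lower bound fails without standard form

Take a set $E=\{1,\dots,n\}$ of components and $n$ further disjoint blocks $B_1,\dots,B_n$ of size $n$. The concepts are $E$ and the sets $(E\setminus\{k\})\cup B_k$. No concept contains another. We have $H\ge n\ln n$ and $U=2n-1$, so the class is wide.

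Nevertheless $R(0)\le1$. Play $E$ until some $k\in E$ receives a positive loss. The concept without loss must then be $(E\setminus\{k\})\cup B_k$, so that trial cost at most 1. Play this concept from then on.

### 5.2 The lower bound fails for narrow classes with small budgets

Take two parallel paths of lengths $1$ and $n$. This class is in standard form, with $U=n$ and $H\ge n/e$. Play the short path until its total loss exceeds $L$, and the long path afterwards. If the switch never happens, the total loss is at most $L$. If it does, the long path is the best one. In both cases the regret is at most $L+1$, whatever $n$ is.

So Theorem 1 needs some condition on $H/U$, and the first part of Theorem 2 needs some lower bound on $L$.

## 6 Conclusion

On wide classes in standard form, the entropy $H$ determines the minimax regret for every loss budget up to a factor $1+o(1)$, and Component Hedge attains it. On all classes in standard form, and for budgets $L\ge H$, no algorithm improves on CH by more than a factor $O(\sqrt{\log^*d})$.

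**Open problems** We could not remove the factor $\log^*d$ from Theorem 2, or replace the width condition in Theorem 1 by $H/U\to\infty$. Both gaps have the same cause. Each sorting step gives away a little information about the final concept, and over many stages this can use up the entropy of the more frequently used components. We do not know whether any class in standard form forces this loss.

In general, $k$-sets, spanning trees and paths in graphs with cycles are not in standard form, and our theorems do not cover them. It would be useful to find a weaker exchange property that still permits sorting.

Finally, our adversary uses many trials with very small losses. We have not determined the leading constant when the number of trials is bounded together with $\ell^\star$.
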